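\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{int}}

\title{Koopman Models That Stay Accurate for All Time:\\ A Characterization for Systems with Controllable Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Finite-dimensional Koopman models of nonlinear systems with inputs are rarely exact. We determine when their simulation error can be made arbitrarily small, uniformly over all times, initial states and inputs. The systems considered are smooth, and are control-affine in continuous time or locally invertible in discrete time. They evolve on a compact connected domain and have a controllable linearization along every trajectory. Inputs range over the compact subsets of an open convex set. The models are linear in the lifted state and twice continuously differentiable in the input. Their dimension and lifting are arbitrary, and no stability or robustness is required of them. We prove that arbitrarily accurate models exist if and only if, after a finite transient, the system has an exact Koopman form with orthogonal transition matrices and uniformly forgets everything about its state that this form does not record. In continuous time, bilinear models then suffice. On a convex domain the orthogonal part is trivial, so that fading memory, known to be sufficient since the work of Boyd and Chua, is also necessary. Examples show that the orthogonal part does occur, and that the controllability assumption cannot be weakened to accessibility.
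\end{abstract}

\section{Introduction}

A Koopman model replaces a nonlinear state equation by one that is linear in a vector of observables. Iacob, T\'oth and Schoukens \cite{ITS} showed what inputs do to this construction. Even if the unforced dynamics lift exactly, the input matrix depends on the state, and in \emph{discrete time} (DT) also on the input. The result is a \emph{linear parameter-varying} (LPV) form. They bounded the error of a \emph{linear time-invariant} (LTI) approximation uniformly in time, and observed that larger dictionaries do not remove this error. This leads to a basic question. If the matrices may depend on the input, for which systems can such an all-time error bound be made arbitrarily small?

For exact models, much is known. Exact LTI forms impose a very special structure \cite{Shang,Heeg}. Exact bilinear forms in \emph{continuous time} (CT) are subject to Lie-algebraic conditions \cite{Katayama}, and exact input-dependent forms in DT correspond to finite-dimensional invariant spaces of observables \cite{Haseli,Sontag}. For autonomous flows, exact linear embeddings are governed by torus actions and asymptotic phase \cite{Kvalheim}.

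For approximate models, the results we know of give sufficient conditions. On a finite horizon, bilinear systems are universal \cite{Fliess,Sussmann76}, and data-based error bounds are available \cite{Nuske}. On an infinite horizon, the closest result to ours is the theorem of Boyd and Chua \cite{BoydChua}, by which fading memory is sufficient. See \cite{Grigoryeva} for DT state-affine models and \cite{Gonon} for errors averaged over random inputs. Fading memory is trivially necessary if the models must be exponentially stable. Koopman models, however, are often marginally stable: they contain constants, rotate angles, and may have modes that are damped for some inputs and undamped for others. Such models can remember forever, and the problem is to find what this allows them to reproduce.

We solve this problem for smooth systems on compact domains whose linearizations along trajectories are controllable, and for models with $\mathcal C^2$ dependence on the input. Our contributions are the following.
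\begin{itemize}
\item[C1] We extend the Boyd--Chua construction to systems that have fading memory modulo an exact orthogonal Koopman form (Theorem~\ref{thm:suff}).
\item[C2] We prove the converse, which is our main result (Theorem~\ref{thm:nec}). Arbitrarily accurate models force this structure on every input range in the interior of the one on which they are accurate.
\item[C3] We deduce that plain fading memory is necessary and sufficient on convex domains, for systems with an attractive equilibrium, and for DT models that are polynomial in the input (Corollary~\ref{cor:fm}).
\item[C4] We give incrementally stable systems, such as a rotor with nonlinear friction, whose all-time error is bounded away from zero over all models of all dimensions.
\end{itemize}

The proof of C2 compares two effects of a small, long-lasting change of the input. In the system, a change of vanishing energy can move any trajectory onto any other. In a bounded model, the volume lost by the undamped modes is of second order in the change, so it vanishes with the energy. Hence the states that survive an input are permuted transitively by a compact group, and they form a closed manifold. For topological reasons, no other input can then contract them.

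Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:suff} and~\ref{sec:nec} prove C1 and C2. Section~\ref{sec:char} combines them and derives C3, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes. The classical facts (A1)--(A5) used in the proofs are stated in the appendix.

\section{Koopman models on an infinite horizon}\label{sec:setting}

\subsection{Systems}

Let $\X$ be a compact connected domain with Lipschitz, possibly empty, boundary in a smooth submanifold $\mathbb M$ of $\R^{n_\mathrm x}$. Convex bodies, cylinders and closed manifolds are examples. Such a set is a topological manifold with boundary, and any two of its points are joined in $\X$ by a curve of length at most some $L<\infty$. Let $\U\subseteq\R^{n_\mathrm u}$ be open and convex. We consider
\begin{equation}\label{eq:sys}
\dot x_t=f(x_t)+g(x_t)u_t\quad\text{(CT)},\qquad x_{t+1}=f(x_t,u_t)\quad\text{(DT)},
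\end{equation}
with smooth $f,g$ and with $\X$ forward invariant for inputs in $\U$. In DT, $\partial f/\partial x$ is assumed invertible, as it is for sampled systems. Both cases are treated together, and in DT an integral over $[a,b)$ denotes a sum.

A \emph{range} is a compact convex set $\K\subset\U$ with nonempty interior. A \emph{$\K$-input} is a measurable $\K$-valued input on $[0,\infty)$, and a \emph{$\K$-segment} $w$ is one of finite duration $|w|$. We write $F_w:\X\to\X$ for the transition map of $w$. The $\K$-inputs form a compact metrizable space, in the weak$^*$ topology in CT and the product topology in DT. The state $x_t$ and the Jacobian $J_t=\partial x_t/\partial x_0$ depend continuously on $(x_0,u)$, uniformly on bounded time intervals. For a fixed duration, $F_w(x)$ is smooth in $x$ and $w\in L^\infty$, with derivatives bounded over $\X$ and all $\K$-segments.

Put $H_t=J_t^{-1}g(x_t)$ in CT and $H_t=J_{t+1}^{-1}\frac{\partial f}{\partial u}(x_t,u_t)$ in DT. Variations $\xi$ of $x_0$ and $v$ of $u$ change $x_t$, to first order, by
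\begin{equation}\label{eq:var}
J_t\Bigl(\xi+\int_0^tH_sv_s\,ds\Bigr).
\end{equation}
The converse theorem uses the following assumption.

\medskip\noindent\textbf{Assumption (C).} For every range $\K$, every $\K$-input and every $x_0\in\X$, the Gramian $\int_0^\tau H_tH_t^\top dt$ is nonsingular on the tangent space at $x_0$ for some $\tau$.
\medskip

This holds, for example, for fully actuated mechanical systems and for strict-feedback chains with nonvanishing couplings. By compactness, one integer $\tau$ and one positive lower bound on the Gramian serve for all $x_0$ and all $\K$-inputs.

\subsection{Models}

A \emph{model} on a range $\K$ is a system
\begin{equation}\label{eq:model}
\dot z_t=A(u_t)z_t\quad\text{or}\quad z_{t+1}=A(u_t)z_t,\qquad z_0=\Phi(x_0),\qquad \hat x_t=Cz_t,
\end{equation}
of any finite dimension, where $A$ is $\mathcal C^2$ near $\K$ and $\Phi$ is an arbitrary map. We write $A_w$ for its transition matrix along $w$. After a constant observable is added, \eqref{eq:model} includes LTI models, bilinear models, and the LPV forms $Az+B(z,u)u$ of \cite{ITS} in which $B$ is affine in $z$ and $\mathcal C^2$ in $u$. We do not require $z_t$ to stay close to $\Phi(x_t)$.

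\begin{definition}
System \eqref{eq:sys} is \emph{approximable on $\K$} if for every $\varepsilon>0$ there is a model with
\[
\|F_w(x)-CA_w\Phi(x)\|\le\varepsilon\qquad\text{for all $x\in\X$ and all $\K$-segments $w$.}
\]
\end{definition}

Sums and products of model outputs are model outputs, by direct sums and tensor products. These operations preserve bilinearity in CT and polynomial dependence on $u$ in DT.

\subsection{Fading memory modulo rotations}

We say that \eqref{eq:sys} has \emph{fading memory} on $\K$ if the diameter of $F_w(\X)$ tends to zero as $|w|\to\infty$, uniformly over $\K$-segments. This is the state-space counterpart of the property in \cite{BoydChua}. We need a weaker notion.

A \emph{rotational form} on a forward invariant set $\X_0\subseteq\X$ is a continuous map $\Psi:\X_0\to\R^{n_\psi}$ with
\begin{equation}\label{eq:rot}
\Psi(F_w(x))=Q_w\Psi(x)\qquad\text{for all $x\in\X_0$ and all $\K$-segments $w$.}
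\end{equation}
In CT, $Q_w$ is the transition matrix of $\dot\zeta=(\Omega_0+\sum_iu_i\Omega_i)\zeta$ with skew-symmetric $\Omega_i$. In DT, it is that of $\zeta_{t+1}=Q(u_t)\zeta_t$, with $Q(u)$ orthogonal and smooth near $\K$. Thus $\Psi$ is an exact Koopman form, although it need not determine the state.

\begin{definition}
System \eqref{eq:sys} has \emph{fading memory modulo rotations} on $\K$ if there are a compact set $\X_0\subseteq\X$, forward invariant under $\K$-inputs, and a rotational form $\Psi$ on $\X_0$ such that:
\begin{itemize}
\item[(i)] for some $t_0$, we have $F_w(\X)\subseteq\X_0$ for all $\K$-segments with $|w|\ge t_0$;
\item[(ii)] $\|F_w(x)-F_w(x')\|\to0$ as $|w|\to\infty$, uniformly over $\K$-segments and over all $x,x'\in\X_0$ with $\Psi(x)=\Psi(x')$.
\end{itemize}
\end{definition}

For constant $\Psi$, this is fading memory.

\section{Construction of all-time models}\label{sec:suff}

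The following result does not need (C). Its proof adapts the Stone--Weierstrass argument of \cite{BoydChua,Fliess,Sussmann76}.

\begin{theorem}\label{thm:suff}
If \eqref{eq:sys} has fading memory modulo rotations on a range $\K$, then it is approximable on $\K$. In CT, the models can be taken bilinear. In DT, they can be taken polynomial in $u$ if $\Psi$ is constant.
\end{theorem}

\begin{proof}
For $x\in\X$ and a $\K$-segment $w$ of duration $t$, let $\Lambda(x,w)$ be the list
\[
x,\quad \exp(-t),\quad Q_w,\quad \int_0^t\exp(-ks)\,w_s\,ds,\quad \int_0^t\exp(-k(t-s))\,w_s\,ds\qquad(k=1,2,\dots).
\]
If $\Psi$ is constant, we take $Q_w=I$. Every entry is a bounded model output. The corresponding models are bilinear, except for that of $Q_w$ in DT. So $\Lambda$ takes values in a compact product space. It suffices to show that $F_w(x)$ is a uniformly continuous function of $\Lambda(x,w)$. It then extends continuously to the closure of the image of $\Lambda$, where it is a uniform limit of polynomials in the entries, and these are model outputs.

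Take two sequences $(x^j,w^j)$ and $(\tilde x^j,\tilde w^j)$ along which $\Lambda$ has the same limit. We must show that $F_{w^j}(x^j)-F_{\tilde w^j}(\tilde x^j)\to0$. The initial states have a common limit, and the durations have a common limit $t\in[0,\infty]$. A bounded signal is determined by its Laplace transform at the positive integers. Hence the two sequences of segments, extended by zero, have a common weak$^*$ limit when read forward from their start. They also have one when read backward from their end. If $t<\infty$, the claim follows by continuity.

Let $t=\infty$ and fix a duration $\ell$. Write $a^j$ for the initial part of $w^j$ of duration $t_0$ and $b^j$ for its final part of duration $\ell$. For large $j$, the state $y^j$ at the start of $b^j$ lies in $\X_0$, and
\[
\Psi(y^j)=Q_{b^j}^{-1}\,Q_{w^j}\,Q_{a^j}^{-1}\,\Psi(F_{a^j}(x^j)).
\]
Each factor on the right has the same limit for both sequences. Any limit point $(y,\tilde y)$ of $(y^j,\tilde y^j)$ therefore satisfies $\Psi(y)=\Psi(\tilde y)$. The corresponding difference of final states tends to $F_b(y)-F_b(\tilde y)$, where $b$ is the common limit of the final parts. By (ii), this is arbitrarily small for large $\ell$.
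\end{proof}

\section{Structure of approximable systems}\label{sec:nec}

\begin{theorem}\label{thm:nec}
Let \textup{(C)} hold, and let $\K,\K'$ be ranges with $\K\subset\Int\K'$. If \eqref{eq:sys} is approximable on $\K'$, then it has fading memory modulo rotations on $\K$. The form can be chosen so that $\Psi(\X_0)$ is a connected orbit of a compact group of orthogonal matrices, hence a smooth closed manifold, and is homeomorphic to a retract $R$ of $\X$. In CT, $R$ is homotopy equivalent to $\X$.
\end{theorem}

The proof occupies this section, and its hypotheses are assumed throughout. Fix a range $\K_1$ with $\K\subset\Int\K_1$ and $\K_1\subset\Int\K'$, and let $\tau$ be the time given by (C) for $\K'$. Unless stated otherwise, segments take values in $\K'$. A segment is \emph{interior} if its values lie in a compact subset of $\Int\K'$.

\subsection{A compact semigroup}

We first pass to a compact semigroup, in the spirit of \cite{deLeeuw}. For each $j\ge1$, choose a model with error at most $1/j$. Restrict it to the span of the vectors $A_w\Phi(x)$, and factor out the vectors annihilated by all $CA_w$. In a suitable basis, the new $A(u)$ is a block of the old one, so its regularity is unchanged. Finitely many reachable vectors now span the state space, and finitely many rows of matrices $CA_w$ span its dual. All outputs are bounded, because $\X$ is. It follows that $\Phi$ and the transition matrices $A^{(j)}_w$ of the reduced model are bounded.

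Let $\hat S$ be the closure of the set of sequences $\hat A_w=(A_w^{(j)})_{j\ge1}$ in the product topology. It is a compact metrizable semigroup with identity. There are constants $c_j$ with
\[
\|F_w-F_{w'}\|_\infty\le 2/j+c_j\|A^{(j)}_w-A^{(j)}_{w'}\|\qquad\text{for all }j.
\]
Hence $\hat A_w\mapsto F_w$ is well defined, and it extends to a continuous homomorphism $\pi$ from $\hat S$ onto the uniform closure $S$ of the maps $F_w$. In particular, $S$ is compact and therefore equicontinuous. The metric
\[
d(x,y)=\max_{s\in S}\|s(x)-s(y)\|
\]
induces the topology of $\X$, and every $s\in S$ is nonexpansive for $d$. The word \emph{isometry} will refer to $d$.

\subsection{Merging trajectories with vanishing energy}

\begin{lemma}\label{lem:steer}
There is $\delta_0>0$ with the following property. Let $w$ be a $\K_1$-segment of duration $\tau$, let $x,x'\in\X$ and $y'\in\mathbb M$. If $\|x'-x\|<\delta_0$ and $\|y'-F_w(x)\|<\delta_0$, then $y'=F_{w'}(x')$ for an interior segment $w'$ of duration $\tau$.
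\end{lemma}

\begin{proof}
Let $W$ be the Gramian in (C). By \eqref{eq:var}, the derivative of $w\mapsto F_w(x)$ has the right inverse $\xi\mapsto(H_t^\top W^{-1}J_\tau^{-1}\xi)_t$, which is uniformly bounded as a map into $L^\infty$. The second derivatives of $(x,w)\mapsto F_w(x)$ are uniformly bounded as well. The implicit function theorem therefore applies with a uniform radius.
\end{proof}

\begin{lemma}\label{lem:costate}
Along every trajectory with a $\K_1$-input, $\liminf_{t\to\infty}\|\eta J_t^{-1}\|>0$ for every nonzero covector $\eta$.
\end{lemma}

\begin{proof}
Suppose $\eta J_{t_j}^{-1}\to0$ with $t_j\uparrow\infty$. After passing to a subsequence, $t_1\ge\tau$, $t_2\ge t_1+2\tau$, and the points $x_{t_j}$ are pairwise less than $\delta_0$ apart. By Lemma~\ref{lem:steer}, the point $a=x_{t_1}$ is interior to $\X$ in $\mathbb M$. Consider the semigroup of invertible matrices
\[
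\mathcal M=\{DF_w(a):F_w(a)=a\}.
\]
By equicontinuity, $a$ is a Lyapunov stable fixed point of each such $F_w$. So every element of $\mathcal M$ has spectral radius at most one.

We can return from $x_{t_j}$ to $a$ in the fixed time $t_2-t_1$. To do so, apply the input used on $[t_1,t_2)$ and modify it twice by Lemma~\ref{lem:steer}. Its first $\tau$ time units should lead from $x_{t_j}$ to $x_{t_1+\tau}$, and its last $\tau$ time units from $x_{t_2-\tau}$ to $a$. The Jacobians $P_j$ of these returns have bounded inverses. With $M_j=P_jJ_{t_j}J_{t_1}^{-1}\in\mathcal M$ and $\eta'=\eta J_{t_1}^{-1}$, we obtain $\eta'M_j^{-1}=\eta J_{t_j}^{-1}P_j^{-1}\to0$.

Let $Y$ be the smallest space of covectors that contains $\eta'$ and is invariant under $\mathcal M$, and let $Y'$ be a maximal proper invariant subspace of $Y$. Then $\eta'\notin Y'$. By finite dimensionality, both spaces are also invariant under the inverses of the elements of $\mathcal M$. The action of $\mathcal M$ on $Y/Y'$ is irreducible, hence bounded by (A2). Therefore $\eta'=(\eta'M_j^{-1})M_j$ tends to zero in $Y/Y'$, a contradiction.
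\end{proof}

The next lemma is a global, nonlinear version of null controllability with vanishing energy \cite{Priola}. We obtain it by the continuation method of \cite{Sussmann93}.

\begin{lemma}\label{lem:merge}
Let $t_1\ge\tau$ and $t_{i+1}\ge t_i+\tau$ for all $i$, and put $I_i=[t_i-\tau,t_i)$. For every $\delta>0$ there is an $n$ with the following property. For all $x,y\in\X$ and every $\K$-segment $w$ of duration $t_n$, there is a $\K_1$-segment $w+v$, with $v$ supported in $I_1\cup\dots\cup I_n$, such that
\[
F_{w+v}(y)=F_w(x),\qquad \|v\|_*^2:=\sum_{i=1}^n\|v\|_{L^\infty(I_i)}^2\le\delta^2 .
\]
\end{lemma}

\begin{proof}
For an initial state and a $\K_1$-input, put $W_n=\sum_{i\le n}\int_{I_i}H_tH_t^\top dt$. Apply (C) to the trajectory started at time $t_i-\tau$. This gives uniform constants $c,c'>0$ with
\begin{equation}\label{eq:block}
\int_{I_i}\|\eta H_t\|^2dt\ \ge\ c\,\|\eta J_{t_i-\tau}^{-1}\|^2\ \ge\ c'\sup_{t\in I_i}\|\eta H_t\|^2 .
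\end{equation}
By Lemma~\ref{lem:costate}, $\eta W_n\eta^\top$ increases to infinity for each unit covector $\eta$. These functions are continuous on the compact set of triples $(x_0,\eta,u)$, so the divergence is uniform. Thus $W_n\succeq\lambda_nI$ with $\lambda_n\to\infty$.

For a tangent vector $\xi$ at $x_0$, define $V(x_0,u)\xi$ to be the input variation equal to $-H_t^\top W_n^{-1}\xi$ on $I_1\cup\dots\cup I_n$ and zero elsewhere. By \eqref{eq:var}, it cancels the effect of $\xi$ on $x_{t_n}$. Summing \eqref{eq:block} with $\eta=\xi^\top W_n^{-1}$ gives
\[
\|V(x_0,u)\xi\|_*^2\le\frac{\xi^\top W_n^{-1}\xi}{c'}\le\frac{\|\xi\|^2}{c'\lambda_n}.
\]
Let $\kappa:[0,1]\to\X$ be a Lipschitz curve from $x$ to $y$ of length at most $L$. In the Banach space of variations with the norm $\|\cdot\|_*$, solve
\[
\frac{dv}{d\sigma}=V\bigl(\kappa(\sigma),w+v(\sigma)\bigr)\kappa'(\sigma),\qquad v(0)=0 .
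\]
As long as $w+v$ takes values in $\K_1$, the right side is Lipschitz in $v$, and $\|v(\sigma)\|_*\le L(c'\lambda_n)^{-1/2}$. For large $n$, this bound is smaller than $\delta$ and than the distance from $\K$ to the complement of $\K_1$. The solution then exists on $[0,1]$. By construction, $F_{w+v(\sigma)}(\kappa(\sigma))$ is constant in $\sigma$, so $v(1)$ has the required properties.
\end{proof}

\subsection{The states that survive an input}

Let $\hat S_\K$ be the closure of the set of $\hat A_w$, where $w$ is a $\K$-segment with $|w|\ge\tau$. It is a compact subsemigroup of $\hat S$. The next lemma is the central step, and it is where the smoothness of the models enters.

\begin{lemma}\label{lem:trans}
Let $\hat e\in\hat S_\K$ be an idempotent, and put $e=\pi(\hat e)$ and $R=e(\X)$. For all $x,y\in R$, some $\gamma\in eSe$ restricts to an isometry of $R$ with $\gamma(y)=x$. Consequently, $R$ is a closed connected manifold and its isometry group is a compact Lie group.
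\end{lemma}

\begin{proof}
Write $\hat e=(E^{(j)})_j$. Choose $\K$-segments $w_i$ with $|w_i|\ge\tau$ and $\|A^{(j)}_{w_i}-E^{(j)}\|\le2^{-i}$ for $j\le i$. For each $k$, apply Lemma~\ref{lem:merge} with $\delta=1/k$ to the concatenation of $w_k,w_{k+1},\dots$, taking as times the ends of these segments. We obtain $n\ge k$ and variations $v_k,\dots,v_n$, all depending on $k$. Each $v_i$ is supported in the last $\tau$ time units of $w_i$, and
\begin{equation}\label{eq:merged}
\sum_{i=k}^n\|v_i\|_\infty^2\le k^{-2},\qquad
F_{w_n+v_n}\cdots F_{w_k+v_k}(y)=F_{w_n}\cdots F_{w_k}(x).
\end{equation}
By telescoping, $\hat A_{w_n}\cdots\hat A_{w_k}\to\hat e$ as $k\to\infty$. Let $\hat\gamma$ be a limit point of $\hat A_{w_n+v_n}\cdots\hat A_{w_k+v_k}$, and put $\gamma=\pi(\hat\gamma)$. Then \eqref{eq:merged} gives $\gamma(y)=e(x)=x$.

Fix one model and drop its index. Let $\Gamma$ be the corresponding component of $\hat\gamma$, and put $M_i^\pm=A_{w_i\pm v_i}$. For large $k$, both $w_i+v_i$ and $w_i-v_i$ are $\K'$-segments. The variation acts for a fixed time, $A$ is $\mathcal C^2$, and the transition matrices are bounded. Hence
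\begin{equation}\label{eq:taylor}
M_i^\pm-A_{w_i}=O(\|v_i\|_\infty),\qquad M_i^++M_i^--2A_{w_i}=O(\|v_i\|_\infty^2),
\end{equation}
with constants that depend on the model but not on $i$ or $k$. In particular, the numbers $\epsilon_i=\|M_i^+-E\|$ satisfy $\sum_{i=k}^n\epsilon_i^2\to0$. Since $E^2=E$,
\[
M^+_{i+1}(I-E)M^+_i=(M^+_{i+1}-E)(I-E)(M^+_i-E)=O(\epsilon_{i+1}\epsilon_i).
\]
All products of $E$ and the $M_i^+$ lie in one bounded semigroup. We may therefore insert $E$ between consecutive factors of $M_n^+\cdots M_k^+$, one place at a time, and then at both ends. This gives
\begin{equation}\label{eq:insert}
M_n^+\cdots M_k^+-(EM_n^+E)\cdots(EM_k^+E)=O\Bigl(\epsilon_k+\epsilon_n+\sum_{i=k}^n\epsilon_i^2\Bigr)\longrightarrow0 .
\end{equation}

Let $\Delta(M)$ be the determinant of $EME$ on the image of $E$, with $\Delta=1$ if $E=0$. It is a polynomial in $M$, and $\Delta(E)=1$. On the closure of the set of transition matrices we have $|\Delta|\le1$, because the powers of $EME$ are bounded. By \eqref{eq:taylor},
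\[
\Delta(M_i^+)+\Delta(M_i^-)=2+O(2^{-i}+\|v_i\|_\infty^2).
\]
Each term on the left is at most one, so
\[
\Delta(M_i^+)=1+O(2^{-i}+\|v_i\|_\infty^2).
\]
The product of these determinants over $k\le i\le n$ tends to one. By \eqref{eq:insert}, $\Gamma=E\Gamma E$ and $\Delta(\Gamma)=1$. An idempotent limit of powers of $\Gamma$ has the same two properties, so it equals $E$.

This holds in every model. By (A1), a subsequence of the powers of $\hat\gamma$ therefore tends to $\hat e$. Thus $\gamma=e\gamma e$ is nonexpansive, and a subsequence of its powers tends to the identity on $R$. So $\gamma$ is an isometry of $R$, and it is onto by (A5).

The compact isometry group of $R$ is therefore transitive. As a retract of $\X$, the set $R$ is connected, locally connected and finite-dimensional. The last assertion follows from (A3).
\end{proof}

The following homotopy argument is modeled on a standard one for compact connected semigroups \cite{Hofmann}.

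\begin{lemma}\label{lem:iso}
For $e$ and $R$ as in Lemma~\ref{lem:trans}, every $s\in S$ preserves the distances between points of $R$.
\end{lemma}

\begin{proof}
It suffices to treat $s=F_w$. Since $e$ is idempotent, it is approximated by the transition maps of arbitrarily long segments. Choose a segment $w_0$ with $|w_0|\ge|w|$ such that $eF_{w_0}|_R$ is close enough to the identity to be homotopic to it. Prolong $w$ to a segment $w_1$ of duration $|w_0|$. Convex combinations of $w_0$ and $w_1$ give a homotopy from $eF_{w_0}|_R$ to $eF_{w_1}|_R$. By (A5), the latter map is onto, and hence an isometry. It consists of $F_w$ followed by nonexpansive maps, so $F_w$ cannot decrease any distance in $R$.
\end{proof}

\subsection{The exact rotational form}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Fix $\bar u\in\Int\K$, and let $\bar w$ be the constant segment with value $\bar u$ and duration $\tau$. Let $\hat e_0\in\hat S_\K$ be an idempotent limit of powers of $\hat A_{\bar w}$. Define
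\[
e=\pi(\hat e_0),\qquad R=e(\X),\qquad \X_0=\{s(r):s\in S,\ r\in R\}.
\]
The set $\X_0$ is compact and forward invariant. Lemma~\ref{lem:merge}, applied with $t_i=i\tau$ and $y\in R$, shows that it has property (i).

By Lemmas~\ref{lem:trans} and~\ref{lem:iso}, $G=eSe$ is a closed semigroup of isometries of $R$. Hence it is a compact Lie group, and it is transitive on $R$. The transition maps of the constant input $\bar u$ commute with $e$, so they map $R$ isometrically onto $R$. Applying Lemma~\ref{lem:merge} to this input gives
\begin{equation}\label{eq:reach}
\text{every point of $R$ is reachable from every point of $\X$ in one fixed time.}
\end{equation}

\emph{Step 1: a finite-dimensional invariant space.} By (A4), there are a continuous injection $\varphi$ of $R$ into a unit sphere and an orthogonal representation $\rho$ of $G$ with $\varphi(\gamma(r))=\rho(\gamma)\varphi(r)$. Let $\mathcal V$ be the span of the components of all maps $\varphi\circ e\circ s$, $s\in S$, restricted to $\X_0$. It is invariant under composition with elements of $S$. We show that it is finite-dimensional.

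Apply (A1) to $\hat e_0\hat S\hat e_0$ to find an idempotent $\hat e$ in it such that $\hat G=\hat e\hat S\hat e$ is a group. Its image $\pi(\hat e)$ is an idempotent of the group $G$, so it equals $e$. Thus $\rho\circ\pi$ is a representation of $\hat G$. The components of the elements of $\hat G$ give representations that separate its points. By (A4),
\begin{equation}\label{eq:poly}
\text{$\rho(e\,\pi(\hat s)\,e)$ is a polynomial in finitely many matrix entries of $\hat s\in\hat S$.}
\end{equation}
Consequently $\rho(e\,\pi(\hat s\hat s')\,e)=\sum_l a_l(\hat s)b_l(\hat s')$ is a finite sum, with scalar $a_l$ and matrix-valued $b_l$. For each $x\in\X_0$, choose $\hat s_x\in\hat S$ and $r_x\in R$ with $x=\pi(\hat s_x)(r_x)$. Then
\[
(\varphi\circ e\circ\pi(\hat s))(x)=\sum_la_l(\hat s)\,b_l(\hat s_x)\varphi(r_x),
\]
which shows that $\dim\mathcal V<\infty$.

Stack finitely many maps $\varphi\circ e\circ s$ whose components span $\mathcal V$. The stacked map has constant norm. Normalize it, and use orthonormal coordinates on the span of its values. This gives a continuous map $\Psi$ from $\X_0$ to the unit sphere of $\R^{n_\psi}$ whose components are a basis of $\mathcal V$. We have $\Psi\circ s=Q_s\Psi$ for a continuous homomorphism $s\mapsto Q_s$, and we write $Q_w$ for $Q_{F_w}$.

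\emph{Step 2: the matrices $Q_w$ are invertible.} Let $\D$ be the set reachable from $R$ by interior segments. It is dense in $\X_0$. By Lemma~\ref{lem:steer} it contains a neighborhood of $R$, and the maps $F_w$ are local diffeomorphisms, so $\D$ is open in $\mathbb M$. It is connected, since the set reachable in each fixed time is connected and contains $R$. By \eqref{eq:reach}, each of its points is reachable from each other one.

For $x\in\D$, let $\mathcal N_x$ be the space of functions in $\mathcal V$ that vanish near $x$. If $y=F_w(x)\in\D$, then $\psi\circ F_w\in\mathcal N_x$ holds exactly when $\psi\in\mathcal N_y$. So $\mathcal V/\mathcal N_y$ embeds in $\mathcal V/\mathcal N_x$. By mutual reachability, $\dim\mathcal N_x$ is constant on $\D$. Moreover $\mathcal N_x\subseteq\mathcal N_{x'}$ for $x'$ near $x$, so $\mathcal N_x$ is locally constant, and hence constant. By density, $\mathcal N_x=\{0\}$.

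If now $\psi\in\mathcal V$ and $\psi\circ F_w=0$, then $\psi$ vanishes on the open set $F_w(\D)\subseteq\X_0$. This set meets $\D$, so $\psi=0$. Thus $Q_w$ is invertible.

\emph{Step 3: they can be made orthogonal.} For a related statement, see \cite[Theorem~2]{Protasov}. Let $\mathcal P$ be the space of polynomials of degree at most two that vanish on $\Psi(\X_0)$. Composition with $Q_w$ maps $\mathcal P$ injectively into itself, hence onto itself. The common zero set of $\mathcal P$ is therefore invariant under $Q_w$ and $Q_w^{-1}$. This set lies in the unit sphere and spans $\R^{n_\psi}$, so the group generated by the $Q_w$ is bounded. After a linear change of coordinates, all $Q_s$ are orthogonal, and they form a compact group.

In particular $Q_e=I$, so $\Psi=\Psi\circ e$ and $\Psi(\X_0)=\Psi(R)$. This is a single orbit, because $G$ is transitive. The map $\Psi$ is injective on $R$, because the components of $\varphi\circ e$ belong to $\mathcal V$. Hence $\Psi(\X_0)$ is homeomorphic to $R$. In CT, the retraction $e$ is a uniform limit of flow maps. It is thus homotopic to the identity of $\X$ by (A5), and $R$ is homotopy equivalent to $\X$.

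\emph{Step 4: dependence on the input.} Choose points $x^1,\dots,x^{n_\psi}\in\D$ whose images under $\Psi$ are linearly independent. Then
\begin{equation}\label{eq:Q}
Q_w=\bigl[\Psi(F_w(x^i))\bigr]_i\,\bigl[\Psi(x^i)\bigr]_i^{-1}.
\end{equation}
In CT, this shows that $Q_w$ is continuous in the duration and weak$^*$ continuous in the input. A constant input $u$ therefore gives $\exp(t\Omega(u))$ with $\Omega(u)$ skew-symmetric. Fast switching between two values converges weak$^*$ to their convex combination, so the Lie product formula shows that $\Omega$ is affine. Thus $Q_w$ is the transition matrix of a skew-symmetric bilinear system for piecewise constant $w$, and by density for all $w$.

In DT, let $\chi$ be a smooth probability density supported close to $\bar w$. For $x\in\D$,
\[
\Bigl(\int\chi(w)Q_w\,dw\Bigr)\Psi(x)=\int\chi(w)\Psi(F_w(x))\,dw .
\]
The matrix on the left is invertible if the support is small. By (C), the map $w\mapsto F_w(x)$ is a submersion. Using $F_w(x)$ locally as part of the integration variables expresses the right side as the integral of $\Psi$ against a smooth kernel. So $\Psi$ is smooth on $\D$. By \eqref{eq:Q}, the one-step matrix $Q(u)$ is smooth on $\Int\K'$. In both cases, $\Psi$ is a rotational form.

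\emph{Step 5: property \textup{(ii)}.} Let $x,x'\in\X_0$ satisfy $\Psi(x)=\Psi(x')$. By the definition of $\mathcal V$,
\begin{equation}\label{eq:same}
e(s(x))=e(s(x'))\qquad\text{for all }s\in S .
\end{equation}
Let $u$ be a $\K$-input. Choose times with $t_{j+1}\ge t_j+\tau$ such that $\hat A_{u|[0,t_j)}$ converges to some $\hat s$, and put $s=\pi(\hat s)$. A limit point $\hat\sigma\in\hat S_\K$ of $\hat A_{u|[t_j,t_{j+1})}$ satisfies $\hat\sigma\hat s=\hat s$. So does an idempotent limit $\hat e'\in\hat S_\K$ of the powers of $\hat\sigma$. Hence $s(x)$ and $s(x')$ lie in the image of $\pi(\hat e')$. By Lemma~\ref{lem:iso}, applied to $\hat e'$, the map $e$ is injective on this image. Now \eqref{eq:same} gives $s(x)=s(x')$.

The distance $d(x_t,x'_t)$ between the two trajectories is nonincreasing, so it tends to zero. For each $t$, it is a continuous function on the compact set of triples $(x,x',u)$ with $\Psi(x)=\Psi(x')$. By Dini's theorem, the convergence is uniform.
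\end{proof}

\section{Characterization of approximability}\label{sec:char}

Every range lies in the interior of another one. Theorems~\ref{thm:suff} and~\ref{thm:nec} therefore give the characterization.

\begin{corollary}\label{cor:char}
Under \textup{(C)}, system \eqref{eq:sys} is approximable on every range if and only if it has fading memory modulo rotations on every range. In CT, this is also equivalent to approximability by bilinear models on every range.
\end{corollary}

In the most common situations, the rotational part is absent.

\begin{corollary}\label{cor:fm}
Let \textup{(C)} hold.
\begin{itemize}
\item[(a)] Suppose that $\X$ is contractible, for example convex, or that some constant input in $\U$ has a locally attractive equilibrium in $\X$. Then \eqref{eq:sys} is approximable on every range if and only if it has fading memory on every range.
\item[(b)] In DT, \eqref{eq:sys} is approximable on every range by models polynomial in $u$ if and only if it has fading memory on every range.
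\item[(c)] In CT, if $\X$ does not have the homotopy type of a closed manifold, then \eqref{eq:sys} is not approximable on any range.
\end{itemize}
\end{corollary}

\begin{proof}
Part (c) is contained in Theorem~\ref{thm:nec}, and sufficiency in (a) and (b) is Theorem~\ref{thm:suff}. For necessity, we show that $R$ is a point, so that $\Psi$ is constant.

(a) A retract of a contractible space is contractible, and a contractible closed manifold is a point. In the second case, enlarge $\K$ and take the given input as $\bar u$. The equilibrium lies in $R$, on which $F_{\bar w}$ is an isometry. Being attractive, it is an isolated point of the connected set $R$.

(b) By \eqref{eq:poly}, for each fixed duration the orthogonal matrix $\rho(eF_we)$ is a polynomial in $w$. Real polynomials whose squares have a constant sum on an open set are constant. So for $r\in R$, the point $e(F_w(r))$ depends only on $r$ and $|w|$. By \eqref{eq:reach}, $R$ is a point.
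\end{proof}

Two variations of the problem have the same answer. First, one may replace $C$ in \eqref{eq:model} by a continuous nonlinear decoder, provided that the lifted state stays in a bounded set. On that set the decoder is a uniform limit of polynomials, and tensor powers make these linear.

Second, one may ask for accuracy only in a continuous output $h(x)$, provided that the functions $h\circ F_w$ separate the points of $\X$. Indeed, the continuous observables that are approximable on every range form a uniformly closed algebra containing the constants. If it contains the components of $h$, it contains those of $h\circ F_w$, as one sees by replacing $C$ with $CA_w$. By the Stone--Weierstrass theorem, it then contains the state coordinates.

\section{Examples}\label{sec:ex}

\subsection{A dead zone}

Consider $\dot x=-\beta(x)+u$ with $\X=[-2,2]$ and $\U=(-1,1)$, where $\beta$ is smooth and nondecreasing with $\beta(-2)\le-1$ and $\beta(2)\ge1$. Assumption (C) holds, and the distance between two trajectories with the same input never increases.

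For $\beta(x)=x^3$, this distance $\delta$ satisfies $\dot\delta\le-\delta^3/4$. So the system has fading memory, and bilinear models approximate it for all time. If instead $\beta$ vanishes on an interval, fading memory fails for $u=0$. By Theorem~\ref{thm:nec}, on any range with $0$ in its interior there is an $\varepsilon_0>0$ such that every model \eqref{eq:model}, of any dimension, has error at least $\varepsilon_0$.

\subsection{A rotor with friction}

Consider
\[
\dot\theta=\omega,\qquad\dot\omega=-\beta(\omega)+u,
\]
where $\theta$ is an angle and $\beta$ is smooth with $\beta(0)=0$ and $\inf\beta'>0$. Take $\U=(-1,1)$ and $\X=\mathbb S^1\times\beta^{-1}([-1,1])$. Assumption (C) holds. Differences in $\omega$ decay exponentially, so the sensitivity to the initial state is bounded uniformly in time. An offset in $\theta$ persists, so there is no fading memory. We claim that \emph{the rotor is approximable on every range if and only if $\beta$ is linear on $\beta^{-1}(\U)$.}

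If $\beta(\omega)=c\omega$, the angle $\vartheta=\theta+\omega/c$ satisfies $\dot\vartheta=u/c$. Hence $(\cos\vartheta,\sin\vartheta)$ is a rotational form. Trajectories with equal $\vartheta$ converge to each other uniformly, and Theorem~\ref{thm:suff} applies. No model is exact on a range containing $0$, because the free responses $\cos\bigl(\theta+(1-\exp(-ct))\omega/c\bigr)$, $t\ge0$, span an infinite-dimensional space of functions.

Conversely, suppose that the rotor is approximable on every range, and fix $\K$. By Theorem~\ref{thm:nec}, $\Psi(\X_0)$ is a closed manifold with the homotopy type of a circle, so it is a smooth closed curve. Let $\vartheta$ be its normalized arc length. The orthogonal flows act on it by rotations, so $\dot\vartheta=a+bu$ along trajectories in $\X_0$, for some constants $a,b$.

For $u\in\K$, the circle $\omega=\beta^{-1}(u)$ is mapped onto itself by the constant input $u$, so it lies in $\X_0$. Distinct points of this circle never merge. By (ii), $\vartheta$ is injective on it and has degree $\pm1$, with a sign that is independent of $u$ by continuity. Comparing rotation rates gives $\beta^{-1}(u)=\pm(a+bu)$ on $\K$, which proves the claim.

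Thus an arbitrarily small nonlinearity in the friction rules out arbitrarily accurate all-time models, although it causes no instability.

\subsection{The role of the assumptions}

Assumption (C) cannot be replaced by accessibility. The DT system
\[
x_{t+1}=x_t+u_t^2(u_t-x_t),\qquad \X=[-1,1],\quad \U=(-\tfrac12,\tfrac12),
\]
reaches an interval in one step from every state. It has an exact polynomial model with $\Phi(x)=(1,x)$. Yet $u=0$ freezes the state, so the conclusion of Corollary~\ref{cor:fm} fails. Along this input the linearization is uncontrollable.

Nor does the conclusion extend to the closure of $\U$. The system $\dot x=-u_1x+u_2(1-x)$ on $\X=[0,1]$ is exactly bilinear, and its linearizations are controllable for all inputs in $[0,1]^2$. It has fading memory on every range in $\U=(0,1)^2$, but not on the closed square.

\section{Conclusion}\label{sec:concl}

For smooth systems on compact domains with controllable linearizations, we have characterized when finite-dimensional Koopman models with $\mathcal C^2$ input dependence can be arbitrarily accurate for all time. After a finite transient, whatever such a system does not forget must be carried by an exact orthogonal Koopman form. On a convex domain there is no such nontrivial form, and marginally stable models approximate no system beyond those with fading memory. The results are qualitative and do not bound the dimension needed for a given accuracy. We have not classified systems that violate (C), and we do not know whether the converse holds for models that are merely continuous in the input.

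\appendix
\section{Classical results used in the proofs}

\begin{itemize}
\item[(A1)] In a compact metrizable semigroup $S$ with continuous multiplication, a subsequence of the powers of any element converges to an idempotent. There is an idempotent $e$ for which $eSe$ is a compact group \cite{Hofmann}.
\item[(A2)] An irreducible semigroup of real matrices with bounded spectral radii is bounded \cite[Proposition~2]{Protasov}.
\item[(A3)] A compact group that acts effectively and transitively on a compact, connected, locally connected, finite-dimensional metric space is a Lie group, and the space is a closed manifold \cite[Chapter~VI]{MZ}.
\item[(A4)] A homogeneous space of a compact Lie group embeds equivariantly in the unit sphere of a finite-dimensional orthogonal representation. If a family of continuous finite-dimensional real representations separates the points of a compact group, then the matrix entries of every continuous finite-dimensional real representation are polynomials in finitely many matrix entries of that family. Both statements are consequences of the Peter--Weyl theorem \cite[Chapter~III]{BtD}.
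\item[(A5)] Sufficiently close continuous maps into a compact topological manifold, with or without boundary, are homotopic. A self-map of a closed connected manifold that is homotopic to the identity is onto, since its degree modulo two is one. A nonexpansive self-map of a compact metric space is onto if and only if it preserves distances.
\end{itemize}

\end{document}
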